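# EXACT TESTS FOR THE NUMBER OF COMPONENTS WITHOUT LOSS OF LOCAL POWER: ONE-PARAMETER EXPONENTIAL FAMILIES AND NORMAL MIXTURES

Claude

*Autonomous unpublished manuscript*

We study tests of the hypothesis that a mixture has at most $p$ components. Let the components come from a one-parameter exponential family with a positive continuous density on an interval, or with positive masses on at least $2p+1$ consecutive integers. Compute the likelihood ratio test over a compact parameter interval satisfying a moment condition. We construct a randomized test that is asymptotically equivalent to it at every null distribution with $p$ components inside that interval. The new test has rejection probability exactly $\alpha$ under every null mixture at every sample size $n$, and greater than $\alpha$ under every other mixture once $n>p$. It is also consistent along every sequence of alternatives on the interval along which any level $\alpha$ test is consistent. For normal mixtures in any dimension, with equal or unequal unknown covariances, every test based asymptotically on efficient scores has an exactly similar equivalent at null distributions with $p$ distinct components. In those models unbiasedness cannot in general be added.

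*Key words and phrases.* Mixtures, similar test, unbiased test, likelihood ratio, sign changes, Stein's equation.

**1. Introduction.** Let $X_1,\ldots,X_n$ be a sample from the mixture density

$$g(x;P)=\int f(x;\theta)\,dP(\theta),$$

and let $\nu(P)\le\infty$ be the number of support points of $P$. We fix $p\ge1$ and $0<\alpha<1/2$, and test $\nu(P)\le p$ against $\nu(P)>p$. A test is a statistic with values in $[0,1]$, read as a probability of rejection. It is *similar* if its mean is $\alpha$ under every null distribution, and *unbiased* if its mean is also at least $\alpha$ under every alternative. Each null mixture is a limit of alternatives, so a level $\alpha$ test that is not similar has power below $\alpha$ somewhere.

For $p=1$, similar tests come from conditioning on a sufficient statistic or from invariance. Neither device is available for $p\ge2$, and the literature divides in two.

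One part is asymptotic. It includes the limit theory of the likelihood ratio [Dacunha-Castelle and Gassiat (1999), Liu and Shao (2003), Zhang and Volgushev (2026)], the bootstrap [McLachlan (1987)] and the EM tests [Chen, Li and Fu (2012), Kasahara and Shimotsu (2019)].

The other part bounds the rejection probability by $\alpha$ in finite samples. This can be done by maximizing over nuisance parameters [Berger and Boos (1994)] or by universal inference [Wasserman, Ramdas and Balakrishnan (2020)]. These methods guarantee neither similarity nor unbiasedness.

Our starting point is a result of Lindsay and Roeder (1997), who extended the work of Shaked (1980). They showed that a mixture with more than $p$ components crosses its moment-matched $p$-component approximation exactly $2p$ times, unless the two coincide, and they proposed this pattern as a diagnostic. They also remarked that bounded functions could replace the powers of $x$. We use these two ideas to obtain exact inference with the local power of the likelihood ratio test.

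For the one-parameter families and the compact interval $\Theta$ of Section 2.1, Theorem 4.5 gives a single sequence of tests with four properties:

- It is similar for every $n$.
- It is strictly unbiased for every $n>p$.
- It agrees with the likelihood ratio test, with probability tending to 1, at every null distribution with $p$ components inside $\Theta$, and hence at all contiguous alternatives.
- It is consistent along every sequence of alternatives on $\Theta$ along which some level $\alpha$ test is consistent. This includes sequences whose components merge or whose weights vanish.

Theorem 5.3 treats normal mixtures with unknown covariances in any dimension. There every test based asymptotically on efficient scores has a similar version, equivalent to it at null distributions with $p$ distinct components.

The proof uses moment determinants that have bounded unbiased estimates, vanish under the null hypothesis and are positive otherwise. A leave-one-out form of Stein's equation turns any smooth increasing function of these estimates into an unbiased test. The oscillation property then shows that the likelihood ratio statistic is asymptotically such a function.

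Several ingredients have a history.

- Moment determinants are due to Lindsay (1989) and were used to estimate $\nu$ by Dacunha-Castelle and Gassiat (1997). Gassiat and Naulet (2026) explain why optimal rates require the smallest eigenvalue instead.
- The link between similar or unbiased tests and polynomial identities appears in Linnik (1968). For multinomial models, including mixtures, it is developed by McCormack (2025).
- Leave-one-out sums are the basic device of Stein (1986), and our solution of Stein's equation is that of Barbour (1990) and Götze (1991).
- For the mean of bounded data, Martinez-Taboada and Ramdas (2026) combine finite-sample validity with Gaussian efficiency by betting.

Our tests are randomized, and no rate is claimed for the asymptotic equivalence.

## 2. Background.

2.1. *The models and the likelihood ratio test.* Let $f(x;\theta)=\exp\{\theta x-\psi(\theta)\}$ be a density with respect to $d\gamma=h(x)\,dx$. The parameter ranges over the interior $\Omega$ of the natural parameter space. We allow two cases.

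- In the *continuous case*, $dx$ is Lebesgue measure on an open interval $I$, on which $h$ is positive and continuous.
- In the *lattice case*, $dx$ is counting measure on an interval $I$ of at least $2p+1$ integers, on which $h$ is positive.

Examples are the normal with known variance, the gamma and negative binomial with known shape, the Poisson, and the binomial with at least $2p$ trials. The variance function need not be quadratic.

Likelihoods will be maximized over distributions on $\Theta=[\theta_-,\theta_+]$, where $\theta_-<\theta_+$ and

$$2\theta_--\theta_+\in\Omega,\qquad 2\theta_+-\theta_-\in\Omega. \tag{1}$$

This is automatic for the normal, Poisson and binomial. Let $\bar f(x)$ be the supremum of $|\partial_\theta^kf(x;\theta)|$ over $\theta\in\Theta$ and $0\le k\le 2p+1$, and let $\underline f(x)=\inf_\Theta f(x;\theta)$. By (1), for all sufficiently small $\delta\ge0$,

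$$\int \bar f^{\,2+\delta}\,\underline f^{-1-\delta}\,d\gamma<\infty. \tag{2}$$

Let $\mathcal R$ be the set of distributions with exactly $p$ support points, all interior to $\Theta$. Convergence of mixing distributions means weak convergence. Fix $p'$ with $p<p'\le\infty$, write $\ell_n$ for the log-likelihood, and put

$$\Lambda_n=2\sup_{\nu(P)\le p'}\ell_n(P)-2\sup_{\nu(P)\le p}\ell_n(P).$$

For $Q\in\mathcal R$, let $c_\alpha(Q)$ be the upper $\alpha$ quantile of the limit law of $\Lambda_n$ (Lemma 4.2). Set $c_\alpha=0$ off $\mathcal R$. The *likelihood ratio test* is

$$\chi_n=I[\Lambda_n>c_\alpha(\hat Q_n)], \tag{3}$$

where $\hat Q_n$ is a minimum Kolmogorov distance estimate on $\Theta$ with at most $p$ points. Any other consistent critical value gives an asymptotically equivalent test.

2.2. *Bounded estimates of moment matrices.* In the continuous case let $D=-d/dx$ and $u(\theta)=\theta$. In the lattice case let $Db(x)=b(x-1)$ and $u(\theta)=e^\theta$.

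Call $b$ *admissible* if it is nonnegative, is not identically zero, and $b,Db,\ldots,D^{2p}b$ are continuous with compact support in $I$. For a polynomial $R$ of degree at most $2p$, integration by parts or a change of index gives

$$E_\theta\Big[\frac{R(D)b(X)}{h(X)}\Big]=R(u(\theta))\,w_b(\theta),\qquad w_b(\theta)=e^{-\psi(\theta)}\int b(x)e^{\theta x}dx>0. \tag{4}$$

The matrix $A_b(x)=(D^{i+j}b(x)/h(x))_{i,j=0}^p$ is bounded, and its mean is the moment matrix $H_b(P)=(\int u^{i+j}w_b\,dP)$. Thus, for every $P$ on $\Omega$,

$$\det H_b(P)=0\ \text{ if }\nu(P)\le p,\qquad \det H_b(P)>0\ \text{ if }\nu(P)>p. \tag{5}$$

Fix one admissible $b$, scaled so that $A_b(x)$ has Frobenius norm at most 1. For this choice write $A$ and $H$, and let $\lambda(P)$ be the smallest eigenvalue of $H(P)$.

Given $\theta_1,\ldots,\theta_p$, put $q(\theta)=\prod(\theta-\theta_j)$. Let $\xi^*$ be the polynomial of degree at most $2p-1$ that matches a smooth function $\xi$ and its derivative at these points. Newton's formula is

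$$\xi(\theta)=\xi^*(\theta)+q(\theta)^2\,\xi[\theta_1,\theta_1,\ldots,\theta_p,\theta_p,\theta], \tag{6}$$

and the divided difference is bounded by $\sup|\xi^{(2p)}|$.

For $P$ on $\Theta$, define

$$\Delta(P)=\min_{\theta_1,\ldots,\theta_p\in\Theta}\int q^2\,dP.$$

This function is continuous and vanishes exactly when $\nu(P)\le p$. If $\nu(P)>p$, the minimizing points support the *Gauss quadrature* of $P$, the member of $\mathcal R$ with the same first $2p-1$ moments [Karlin and Studden (1966), Lindsay (1989)].

LEMMA 2.1. (i) *There is $c>0$ such that $\lambda(P)\ge c\Delta(P)$ for all $P$ on $\Theta$.*

(ii) *If some level $\alpha$ tests have power tending to 1 along distributions $P_n$ on $\Theta$, then $\sqrt n\,\Delta(P_n)\to\infty$.*

PROOF. For complex $z$, let $t(z)$ be the nearest point of $u(\Theta)$. Treating bounded and large $z$ separately gives $|u-z|\ge c(1+|z|)\,|u-t(z)|$ for $u\in u(\Theta)$.

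Suppose $R(u)=a\prod(u-z_j)$ has degree at most $p$ and a unit vector of coefficients. Then $|a|\prod(1+|z_j|)\ge1$, so $|R(u)|\ge c\prod|u-t(z_j)|$. Extra bounded factors can be inserted to make $p$ in all. Also, $w_b$ and $u'$ are bounded away from zero on $\Theta$. Hence $\int R(u)^2w_b\,dP\ge c\Delta(P)$, which is (i).

For (ii), let $\nu(P)>p$ and let $Q$ be the Gauss quadrature of $P$. By (6), $|g(\cdot;P)-g(\cdot;Q)|\le\Delta(P)\bar f$. For a level $\alpha$ test $\varphi$, the Cauchy–Schwarz inequality and (2) give

$$(1-\alpha)^2\le\{E_Q(1-\varphi)\}^2\le\{1+C\Delta(P)^2\}^n\,E_P(1-\varphi).\qquad\square$$

**3. Making an asymptotic test exact.** In this section the null hypothesis $\mathcal N$ is an arbitrary set of distributions.

A *kernel* is a bounded symmetric function $\kappa$ of finitely many observations. Write $\kappa(F)$ for its mean under $F$. Its influence function $\dot\kappa_F(x)$ is the derivative of $\kappa(F)$ in the direction $\delta_x-F$. For a function $s$ with mean zero, write $\mathbb G_ns=n^{-1/2}\sum s(X_i)$.

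Let $\mathcal K$ be a countable set of kernels whose means vanish on $\mathcal N$. Call a test *exact* if its mean is $\alpha$ on $\mathcal N$, and is at least $\alpha$ at every $F$ such that $\kappa(F)\ge0$ for all $\kappa\in\mathcal K$.

Fix a vector $\kappa$ of $k$ kernels from $\mathcal K$. Let $\eta:\mathbb R^k\to[0,1]$ be smooth, with bounded derivatives, and nondecreasing in each coordinate. For $Z_V\sim N(0,V)$, put

$$\bar\eta(V)=E\eta(Z_V),\qquad \beta(V)=\min\Big\{\frac{\alpha}{\bar\eta(V)},\frac{1-\alpha}{1-\bar\eta(V)}\Big\},$$

$$\Psi(z,V)=\alpha+\beta(V)\{\eta(z)-\bar\eta(V)\}.$$

Then $0\le\Psi\le1$ and

$$|\Psi(z,V)-\eta(z)|\le(1+1/\alpha)\,|\bar\eta(V)-\alpha|. \tag{7}$$

LEMMA 3.1. *There are exact tests $\varphi_n$, depending only on the $X_i$ with $i>\sqrt n$, such that*

$$\sup_{F\in\mathcal N}E_F\big|\varphi_n-\Psi(\mathbb G_n\dot\kappa_F,\operatorname{Cov}_F\dot\kappa_F)\big|\to0.$$

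PROOF. Define the vector

$$v(z,V)=\beta(V)\int_0^1E\,\nabla\eta\big(tz+\sqrt{1-t^2}\,Z_V\big)\,dt.$$

Its coordinates are nonnegative. Differentiating $E\eta(tz+\sqrt{1-t^2}Z_V)$ in $t$ and integrating over $[0,1]$ gives Stein's equation

$$z\cdot v(z,V)-\operatorname{tr}\{V\nabla_zv(z,V)\}=\Psi(z,V)-\alpha. \tag{8}$$

The normal expectation of a function with bounded second derivatives is Lipschitz in the covariance matrix. Hence $\bar\eta$, $\beta$, $\Psi$ and $v$ are Lipschitz in $V$, uniformly in $z$. The derivatives of $v$ in $z$ are bounded.

Divide the available observations into blocks of size $l=\lfloor n^{1/5}\rfloor$, discarding any remainder. If the blocks are too small for $\kappa$, take $\varphi_n=\alpha$. Otherwise let $U_i$ be the $U$-statistic of $\kappa$ on block $i$, and put

$$T_i=l\,n^{-1/2}U_i,\qquad S=\sum T_i,\qquad V=\sum T_iT_i',$$

$$\Gamma=\sum_iT_i\cdot v(S-T_i,\;V-T_iT_i'). \tag{9}$$

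The two factors in each term of (9) are independent. Thus $E_F\Gamma=0$ when $\kappa(F)=0$, and $E_F\Gamma\ge0$ when $\kappa(F)\ge0$.

For every sample, Taylor's formula gives

$$v(S-T_i,V-T_iT_i')=v(S,V)-\nabla_zv(S,V)T_i+O(|T_i|^2).$$

By (8), with constants depending only on $\eta$, $\kappa$ and $\alpha$,

$$|\alpha+\Gamma-\Psi(S,V)|\le C\sum|T_i|^3\le C'n^{-1/10}=:\varepsilon_n.$$

This bound is deterministic. Therefore

$$\varphi_n=\alpha+\Gamma/(1+\varepsilon_n/\alpha) \tag{10}$$

always lies in $[0,1]$, is exact, and differs from $\Psi(S,V)$ by $O(\varepsilon_n)$.

Under $F\in\mathcal N$, Hoeffding's decomposition writes $lU_i$ as the sum of $\dot\kappa_F$ over the block plus an uncorrelated remainder. The remainder has mean zero, and its variance is bounded uniformly in $l$ and $F$. Hence $S-\mathbb G_n\dot\kappa_F\to0$ in $L^2$ and $E_FV-\operatorname{Cov}_F\dot\kappa_F\to0$. The variances of the entries of $V$ are at most $\sum E|T_i|^4\to0$. All three limits are uniform on $\mathcal N$. $\square$

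Let $F_1,F_2,\ldots$ lie in $\mathcal N$, and take limits as $n,r\to\infty$ jointly. Tests $\chi_n$ are *regular along* $(F_r)$ if $E_{F_r}\chi_n\to\alpha$ and the following holds. For each $\varepsilon>0$ there are a vector $\kappa$ from $\mathcal K$ and a continuous nondecreasing $\eta$, with values in $[0,1]$, such that

$$\limsup E_{F_r}|\chi_n-\eta(\mathbb G_n\dot\kappa_{F_r})|\le\varepsilon. \tag{11}$$

The sequence $(F_r)$ may be constant. The choice of $\kappa$ and $\eta$ depends on the unknown distribution, but it can be learned from a negligible part of the sample.

THEOREM 3.2. *For any tests $\chi_n$ there are exact tests $\tilde\varphi_n$ such that $E_{F_r}|\tilde\varphi_n-\chi_n|\to0$ for every sequence $(F_r)$ along which $\chi_n$ is regular.*

PROOF. In each dimension, choose countably many smooth nondecreasing $\eta$ with bounded derivatives and values in $[0,1]$. Take them dense, for locally uniform convergence, among the functions allowed in (11). This is possible by convolution with normal densities and separability. Enumerate the resulting pairs $(\kappa,\eta)$, and let $\varphi_n^j$ be the test of Lemma 3.1 for pair $j$. Put

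$$d_n(j)=E_F|\varphi_n^j-\chi_n|,\qquad e_n(i,j)=E_F|\varphi_n^i-\varphi_n^j|.$$

For uniformly bounded summands, the central limit theorem holds uniformly in the bounded Lipschitz metric. So each $e_n(i,j)$ converges uniformly over $F\in\mathcal N$. Choose $J_m\to\infty$, with $J_m\le m^{1/4}$, so slowly that

$$\sup\{|e_n(i,j)-e_m(i,j)|:\ n\ge m,\ i,j\le J_m,\ F\in\mathcal N\}\to0.$$

Let $m=\lfloor n^{1/4}\rfloor$. The first $m^2$ observations form $m$ independent samples of size $m$. Averaging over these samples estimates all the $d_m(j)$, $j\le J_m$, with expected maximal error at most $J_m/\sqrt m\to0$. Let $\hat\jmath$ minimize the estimate, and set $\tilde\varphi_n=\varphi_n^{\hat\jmath}$. This test is exact because $\hat\jmath$ is independent of the family $(\varphi_n^j)_j$.

Suppose $\chi_n$ is regular along $(F_r)$, and let $\varepsilon>0$. By (7), (11), Lemma 3.1 and the uniform central limit theorem, some $j$ has $\limsup d_n(j)\le\varepsilon$. For that $j$,

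$$\begin{aligned}E|\tilde\varphi_n-\chi_n|&\le Ee_n(\hat\jmath,j)+d_n(j)\\&\le Ed_m(\hat\jmath)+d_m(j)+d_n(j)+o(1)\\&\le2d_m(j)+d_n(j)+o(1).\end{aligned}$$

The upper limit is at most $3\varepsilon$. $\square$

We shall also combine tests. Let $\tilde\varphi$ be similar of size $\alpha$. Let $\varphi^*$ be similar of size $a<\alpha$ and based on other observations. Define $\varphi$ by

$$1-\varphi=(1-\varphi^*)\Big\{1-\frac{\alpha-a}{\alpha(1-a)}\,\tilde\varphi\Big\}. \tag{12}$$

Then $\varphi$ is similar of size $\alpha$ and $\varphi\ge\varphi^*$. Its power exceeds $\alpha$ whenever $E\varphi^*>a$ and $E\tilde\varphi\ge\alpha$.

If $a\to0$ and $\tilde\varphi$ uses $n-o(n)$ observations, the equivalence in Theorem 3.2 is preserved. Indeed, (11) shows that deleting $o(n)$ observations changes $\chi_n$ by $o_P(1)$.

**4. One-parameter models.** We return to the models of Section 2, with $\mathcal N$ the set of all mixtures on $\Omega$ having at most $p$ components.

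Choose a countable set $\mathcal B$ of admissible functions that approximates every admissible $b$ uniformly, together with $Db,\ldots,D^{2p}b$, using supports in a compact subset of $I$ depending only on $b$. Evaluating the columns of $A_b$ at $p+1$ different observations, taking the determinant and symmetrizing gives a kernel with mean $\det H_b(P)$. Let $\mathcal K$ consist of the positive rational multiples of these kernels for $b\in\mathcal B$. By (5), exact tests are unbiased.

Let $Q\in\mathcal R$ have support $\theta_1,\ldots,\theta_p$ and mixture density $g$. Inner products and norms are those of $L^2(g\,d\gamma)$. Let $\mathcal T$ be the span of the $2p$ functions $f(\cdot;\theta_j)/g$ and $\partial_\theta f(\cdot;\theta_j)/g$. It contains the constants. Put

$$d_\theta(x)=f(x;\cdot)[\theta_1,\theta_1,\ldots,\theta_p,\theta_p,\theta]\big/g(x),$$

and let $s_\theta$ be the projection of $d_\theta$ on $\mathcal T^\perp$. For $\theta$ outside the support of $Q$, this is a positive multiple of the efficient score for a new component at $\theta$. For a positive measure $\mu$ on $\Theta$, of total mass $|\mu|$, write $s_\mu=\int s_\theta\,d\mu$.

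The matrix $H_b(Q)$ is nonnegative definite of rank $p$. Its null vector consists of the coefficients of $\tilde q(u)=\prod\{u-u(\theta_j)\}$. Differentiating the determinant therefore shows that its influence function is a positive multiple of

$$a_b=\tilde q(D)^2b/h.$$

The next lemma is where oscillation enters. It puts the efficient scores in the closed cone generated by these influence functions.

LEMMA 4.1. *Each $s_\theta$ is an $L^2$ limit of functions $a_b$ with $b\in\mathcal B$. Moreover, with positive constants not depending on $Q\in\mathcal R$,*

$$\|d_\theta\|+\|s_\theta\|+\|\partial_\theta s_\theta\|\le C,\qquad\|s_\mu\|\ge c|\mu|. \tag{13}$$

PROOF. The upper bounds follow from (2). By (4), $E_\theta a_b$ has a double zero at each $\theta_j$. Hence $a_b\perp\mathcal T$, and (6) gives

$$\langle a_b,s_\theta\rangle=\langle a_b,d_\theta\rangle=w_b(\theta)\prod_j\Big\{\frac{u(\theta)-u(\theta_j)}{\theta-\theta_j}\Big\}^2>0. \tag{14}$$

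For fixed $b$, this is bounded away from zero and $\|a_b\|$ is bounded, uniformly in $\theta$ and $Q$. The lower bound in (13) follows.

Let $\omega$ be a continuous cutoff with $0\le\omega\le1$ and compact support in $I$, positive at $2p+1$ or more points. Let $e$ be the residual of $d_\theta$ after projection on $\mathcal T$ in $L^2(\omega g\,d\gamma)$. As $\omega$ increases to 1, $\omega e\to s_\theta$. It suffices to show that $\omega e=a_b$ for an admissible $b$.

The function $ge$ is a nontrivial combination of the $2p$ functions $e^{\theta_jx}$ and $xe^{\theta_jx}$ and one more. The additional function is $e^{\theta x}$, or $x^2e^{\theta x}$ if $\theta$ is a support point. These form a Chebyshev system [Karlin and Studden (1966)], so $ge$ has at most $2p$ real zeros. Thus $\sigma=h\omega e$ is nonzero and has at most $2p$ sign changes. By orthogonality, its transform $\hat\sigma(t)=\int\sigma(x)e^{tx}dx$ has a double zero at each $\theta_j$.

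Whenever $\hat\sigma(t)=0$, the function $\tau(x)=\int_{y>x}\sigma(y)e^{ty}dy$ has compact support. Since it vanishes at both ends, it has at least one sign change fewer than $\sigma$. Put $\sigma_1(x)=e^{-tx}\tau(x)$ in the continuous case, and $\sigma_1(x)=e^{-t(x+1)}\tau(x)$ in the lattice case. Then

$$\sigma=\{D-u(t)\}\sigma_1,\qquad \hat\sigma=\{u-u(t)\}\hat\sigma_1.$$

Repeat this step twice for each $\theta_j$. We obtain $\sigma=\pm\tilde q(D)^2b$ with $b\ge0$, because no sign change remains.

No step enlarges the interval of support. Each step adds a derivative in the continuous case and removes the right endpoint in the lattice case. So $b$ is admissible. Finally, $\langle\omega e,d_\theta\rangle=\langle\omega e,e\rangle>0$, and (14) shows that the sign is $+$. $\square$

We next need the limit theory of $\Lambda_n$. Expansions of this kind are known from the papers cited in Section 1. We give a proof because we need a locally uniform version. For $Q\in\mathcal R$ and $z\in C(\Theta)$, let

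$$L(z)=\sup_\mu\Big\{2\int z\,d\mu-\|s_\mu\|^2\Big\},$$

where $\mu$ ranges over finite positive measures with at most $p'-p$ support points. The functional $L$ is nondecreasing, and by (13) it is Lipschitz on bounded sets.

LEMMA 4.2. *Let $Q_r\to Q$ in $\mathcal R$, and sample from $g(\cdot;Q_r)$. Put $Z_n(\theta)=\mathbb G_ns_\theta$, with $s_\theta$ formed at $Q_r$, and form $L$ at $Q$. As $n,r\to\infty$, $Z_n$ converges in law in $C(\Theta)$ to a centered Gaussian process $Z$ depending only on $Q$, and*

$$\Lambda_n=L(Z_n)+o_P(1).$$

*The distribution function of $L(Z)$ is continuous and strictly increasing on $(0,\infty)$. The function $c_\alpha$ is positive, bounded and continuous on $\mathcal R$.*

PROOF. Apart from $L$ and $Z$, all objects are formed at $Q_r$. The basis of $\mathcal T$ and the functions $s_\theta$ and $\partial_\theta s_\theta$ are bounded by a multiple of $\bar f/g$. By (2), this envelope has a uniformly bounded moment of order $2+\delta$.

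Finite-dimensional convergence of $Z_n$ follows from Lyapunov's theorem. Tightness follows because $E\int(Z_n^2+Z_n'^2)\,d\theta$ is bounded.

For $P$ on $\Theta$, put $R_P=g(\cdot;P)/g-1$ and $d\mu_P=q^2dP$. By (6),

$$R_P=t_P+s_{\mu_P},$$

where $t_P$ lies in the mean zero subspace $\mathcal T_0$ of $\mathcal T$. Orthogonality and (13) give $\|t_P\|+|\mu_P|\le C\|R_P\|$. The envelope and the law of large numbers, applied on finite grids in $\Theta$, now give, uniformly in $P$,

$$\mathbb G_nR_P=O_P(1)\|R_P\|,\qquad \max_i|R_P(X_i)|=o_P(\sqrt n)\|R_P\|,$$

$$n^{-1}\sum R_P(X_i)^2=\{1+o_P(1)\}\|R_P\|^2.$$

Write $(t,\mu)=\sqrt n(t_P,\mu_P)$. For each $K$, uniformly over $\sqrt n\|R_P\|\le K$, it follows that

$$2\{\ell_n(P)-\ell_n(Q_r)\}=\{2\mathbb G_nt-\|t\|^2\}+\Big\{2\int Z_n\,d\mu-\|s_\mu\|^2\Big\}+o_P(1). \tag{15}$$

For large $K$, with probability near 1, this is negative wherever $\sqrt n\|R_P\|=K$. By concavity of $\ell_n$ along segments from $Q_r$, the left side is then negative wherever $\sqrt n\|R_P\|>K$.

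Identify $t$ with its coordinates and give $\mu$ the weak topology. The two expressions in braces in (15) are equicontinuous in probability on bounded sets. It therefore remains to identify the possible limits of $(t,\mu)$ when $\nu(P)\le p'$.

Suppose $\mu$ has finitely many support points, at most $p'-p$, and none in the support of $Q$. Add $n^{-1/2}q^{-2}\mu$ to $Q_r$, and perturb the weights and locations of $Q_r$ by $O(n^{-1/2})$, keeping total mass 1. These perturbations give $(t,\mu)$ as a limit for any prescribed $t\in\mathcal T_0$. Such measures $\mu$ are dense among those in the definition of $L$.

Conversely, let $p'<\infty$ and let $(t,\mu)$ converge. Pass to a subsequence on which the support points of $P$ converge. The interpolation coefficients in (6) show that

$$\int\xi\,d(P-Q_r)=O(\|R_P\|)=O(n^{-1/2})$$

for every smooth $\xi$. In particular, each support point of $Q$ attracts at least one point of $P$.

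Suppose it attracts exactly one. Apply the last bound to a bump function $\xi$ and to $\theta\xi(\theta)$. That point of $P$ is then within $O(n^{-1/2})$ of the corresponding point of $Q_r$, so it contributes nothing to the limit of $\mu$. Hence the limit has at most $p'-p$ support points.

The supremum of (15) is therefore $\sup_{t\in\mathcal T_0}\{2\mathbb G_nt-\|t\|^2\}+L(Z_n)+o_P(1)$. The same argument with $p'=p$ gives the first term alone. Subtraction proves the expansion.

Finally, $L(Z)=\max(W,0)^2$, where $W=\sup_{\mu\ne0}\int Z\,d\mu/\|s_\mu\|$. This is a supremum of standard normal variables, and $W\le C\|Z\|_\infty$. A centered Gaussian measure on $C(\Theta)$ is log-concave and charges every ball about zero [Bogachev (1998)]. So $\Pr(W\le x)$ is log-concave, is positive for $x>0$, and is at most $\Phi(x)<1$. It is therefore continuous and strictly increasing for $x>0$.

Since $\alpha<1/2$, we have $c_\alpha(Q)>0$. By (13), $E\|Z\|_\infty^2$ is bounded over $\mathcal R$, and hence so is $c_\alpha$. Its continuity follows from the joint convergence in $n$ and $r$. $\square$

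LEMMA 4.3. *The test (3) is regular along every sequence $Q_r\to Q$ in $\mathcal R$. Let $\tilde\varphi_n$ be its exact version from Theorem 3.2. If distributions $P_n$ on $\Theta$ satisfy $P_n\to Q\in\mathcal R$ and $\sqrt n\Delta(P_n)\to t\in(0,\infty)$, then*

$$\limsup E_{P_n}(1-\tilde\varphi_n)\le C_0/t,$$

*where $C_0$ does not depend on $Q$. The same holds along subsequences.*

PROOF. Distributions with at most $p$ points are identifiable and form a compact set. So $\hat Q_n\to Q$ in probability, and Lemma 4.2 gives

$$\chi_n=I[L(Z_n)>c_\alpha(Q)]+o_P(1),\qquad E\chi_n\to\alpha.$$

We make three approximations, each with arbitrarily small limiting error in $L^1$. First replace the indicator by a continuous nondecreasing function of $L(Z_n)$. Then replace $Z_n$ by its linear interpolant on a fine grid. The result is a continuous nondecreasing function of the grid values $\mathbb G_ns_\theta$.

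Finally, apply Lemma 4.1 at $Q$ to replace each $s_\theta$ by the influence function of a member of $\mathcal K$. The $L^2$ error of this replacement is continuous in $Q$, by (2) and dominated convergence. This proves (11).

For the power bound, let $Q_n$ be the Gauss quadrature of $P_n$, and form all objects at $Q_n$. The first $2p-1$ moments of $Q_n$ converge to those of $Q$, so $Q_n\to Q$. With $\mu=\mu_{P_n}$, we have $|\mu|=\Delta(P_n)$ and $R_{P_n}=\int d_\theta\,d\mu$.

Thus $\sqrt n\|R_{P_n}\|$ is bounded, and by (15) the samples from $P_n$ and $Q_n$ are contiguous. In particular, $\tilde\varphi_n-\chi_n\to0$ under $P_n$, and the expansion of $\Lambda_n$ remains valid.

By (13), some point $\vartheta_n\in\Theta$ satisfies

$$\langle s_{\vartheta_n},R_{P_n}\rangle=\langle s_{\vartheta_n},s_\mu\rangle\ge\|s_\mu\|^2/|\mu|\ge c^2\Delta(P_n).$$

Apply Le Cam's third lemma [van der Vaart (1998), Chapter 6]. Every subsequential limit law of $Z_n(\vartheta_n)$ under $P_n$ is normal, with mean at least $c^2t$ and variance at most $C^2$. Now $L(Z_n)\ge\max\{Z_n(\vartheta_n),0\}^2/C^2$, and $c_\alpha$ is bounded. Chebyshev's inequality completes the proof. $\square$

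Near null distributions outside $\mathcal R$ we need a different test. The determinant in (5) can be far smaller than $\lambda(P)$. We correct this by normalizing its columns in a way that preserves the directions of their means.

LEMMA 4.4. *Let $0<a<1/2$, $N=\lceil\log_2(1/a)\rceil$ and $n>p$. There is a similar test $\varphi^*_{n,a}$ of size $a$ such that, for every $P$ on $\Omega$ with $\nu(P)>p$,*

$$E_P\varphi^*_{n,a}>a,\qquad E_P(1-\varphi^*_{n,a})\le\frac{C_pN^{3/2}}{\sqrt n\,\lambda(P)}.$$

PROOF. If $n<N(p+2)$, the error bound is trivial for large enough $C_p$, since $\lambda(P)\le1$. In that case use $a(1+W)$, where $W$ is the determinant of $A$ with its columns evaluated at different observations.

Otherwise put $m=\lfloor n/\{N(p+2)\}\rfloor$ and take $p+2$ groups of $m$ observations. The first is a pilot group. Let $e_0,\ldots,e_p$ be a positively oriented orthonormal eigenbasis of the average of $A$ over this group.

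Number the other groups $0,\ldots,p$. In group $i$, put $y_j=A(X_j)e_i$, $S_i=\sum y_j$ and

$$Y_i=\sum_{j=1}^m\frac{y_j}{\sqrt m+|S_i-y_j|}.$$

Since $|y_j|\le1$,

$$\big|(\sqrt m+|S_i|)Y_i-S_i\big|\le\sqrt m, \tag{16}$$

and so $|Y_i|\le1$.

Given the pilot group, each $y_j$ is independent of its denominator. The conditional mean of $Y_i$ is therefore a positive multiple of $He_i$. The $Y_i$ are also conditionally independent. Hence $W=\det(Y_0,\ldots,Y_p)$ lies in $[-1,1]$, and its mean is a positive multiple of $\det H$.

Let $\lambda_i=e_i'He_i\ge\lambda(P)$. Then $|He_i-\lambda_ie_i|$ is at most the Frobenius error of the pilot average, whose mean is at most $m^{-1/2}$. Consequently $E|S_i/m-\lambda_ie_i|\le2m^{-1/2}$. From (16) and $|Y_i|\le1$,

$$\lambda_i|Y_i-e_i|\le2|S_i/m-\lambda_ie_i|+2m^{-1/2}.$$

Replacing one column at a time and using Hadamard's inequality gives

$$1-EW\le\sum_iE|Y_i-e_i|\le6(p+1)/\{\sqrt m\,\lambda(P)\}.$$

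Form $N$ independent copies $W_1,\ldots,W_N$ and put $a'=(a-2^{-N})/(1-2^{-N})$. The test $a'+(1-a')\prod_l\{(1+W_l)/2\}$ has the stated properties. $\square$

THEOREM 4.5. *For a family as in Section 2.1 and an interval $\Theta$ satisfying (1), there are tests $\varphi_n$ with the following properties.*

(a) *$E_P\varphi_n=\alpha$ for every $n$ and every $P$ on $\Omega$ with $\nu(P)\le p$.*

(b) *For every $P$ on $\Omega$ with $\nu(P)>p$, $E_P\varphi_n>\alpha$ for all $n>p$, and $E_P\varphi_n\to1$.*

(c) *$E_Q|\varphi_n-\chi_n|\to0$ for every $Q\in\mathcal R$, where $\chi_n$ is the likelihood ratio test.*

(d) *For distributions $P_n$ on $\Theta$, $E_{P_n}\varphi_n\to1$ whenever $\sqrt n\Delta(P_n)\to\infty$. Along no other sequence on $\Theta$ is any level $\alpha$ test consistent.*

PROOF. Consider the mixtures with at most $p$ components in $\Theta$ whose mixing distributions are not in $\mathcal R$. They form a compact set. Let $\rho(P)$ be the Kolmogorov distance from the mixture generated by $P$ to this set. Then $\rho$ is continuous, and it is positive on $\mathcal R$.

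We claim that, for every fixed $k$,

$$\limsup_n\ \sup\Big\{E_P(1-\tilde\varphi_n)-\frac{C_0}{\sqrt n\Delta(P)}:\ \rho(P)\ge\frac1k,\ 0<\sqrt n\Delta(P)\le k\Big\}\le0. \tag{17}$$

If not, a violating sequence has a subsequence with $P_n\to Q$ and $\sqrt n\Delta(P_n)\to t\in(0,k]$. Then $\Delta(Q)=0$ and $\rho(Q)>0$, so $Q\in\mathcal R$. This contradicts Lemma 4.3.

It follows that (17) still holds with $k=k_n$, for some nondecreasing $k_n\to\infty$ with $k_n=O(\log n)$.

For large $n$ put $k=k_{\lfloor n/2\rfloor}$. Split the sample into three parts, of sizes $n_1=n_2=\lfloor n/\sqrt k\rfloor$ and $n_3=n-2n_1$. Then $n_3/n\to1$ and $k\le k_{n_3}$. The empirical distribution of the first part gives an estimate $\hat\rho$ with $\hat\rho-\rho(P)=o_P(1/k)$, uniformly in $P$. Define $\varphi_n$ as follows.

- If $\hat\rho<2/k$, apply $\varphi^*_{n_3,\alpha}$ to the third part.
- Otherwise use (12), with $\varphi^*_{n_2,1/k}$ on the second part and $\tilde\varphi_{n_3}$ on the third.

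For the finitely many remaining $n$, use $\varphi^*_{n,\alpha}$ if $n>p$ and the constant $\alpha$ if $n\le p$.

Given the first part, both branches are similar, strictly unbiased and consistent at fixed alternatives. This proves (a) and (b). For $Q\in\mathcal R$, the second branch is used with probability tending to 1. So (c) follows from Lemma 4.3 and the observation after (12).

For (d), let $\sqrt n\Delta(P_n)\to\infty$. The first branch has power tending to 1, by Lemmas 2.1 and 4.4. For the second branch there are three cases.

- If $\rho(P_n)<1/k$, the branch is chosen with probability tending to 0.
- If $\sqrt{n_3}\Delta(P_n)>k$, the test on the second part accepts with probability $O\{k^{-3/4}(\log k)^{3/2}\}$.
- In the remaining case, (17) shows that the power of $\tilde\varphi_{n_3}$ tends to 1.

The last assertion of (d) is Lemma 2.1(ii). $\square$

REMARK. Some condition on $\gamma$ is necessary. Suppose it is carried by points that are linearly independent over the rationals. Then $\sum X_i$ determines the sample up to order, and it is complete in the one-component model. Every similar test therefore has constant power. Compare McCormack (2025), Theorem 3.

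**5. Normal mixtures with unspecified covariances.** We now take components $N(\mu_j,\Sigma_j)$ on $\mathbb R^d$, with weights $\pi_j$. The unknown positive definite matrices $\Sigma_j$ are either unrestricted or all equal. In either model, $\mathcal N$ is the set of mixtures with at most $p$ components.

Let $F\in\mathcal N$ have density $g$ and exactly $p$ distinct components. Let $\mathcal T\subset L^2(F)$ be spanned by the derivatives of $g$ in all its parameters, divided by $g$. The weights are varied freely here, so $1\in\mathcal T$.

We say that tests $\chi_n$ are of *score type* at $F$ if $E_F\chi_n\to\alpha$ and the following holds. For each $\varepsilon>0$ there are a finite vector $s$ of functions in $\mathcal T^\perp$ and a continuous $\eta$, with values in $[0,1]$, such that

$$\limsup E_F|\chi_n-\eta(\mathbb G_ns)|\le\varepsilon.$$

This covers any statistic that equals a continuous function of efficient score sums up to $o_P(1)$, used with a consistent critical value at a continuity point of its limit law. Such expansions are the usual route to the null limits of score, likelihood ratio and EM tests.

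To apply Theorem 3.2 we need enough bounded kernels. Consider the damped moments

$$y_k(F)=\int x^ke^{-|x|^2/2}\,dF(x),$$

where $k$ is a multi-index. They are the derivatives at zero of $M(t)=\int e^{t\cdot x-|x|^2/2}dF$. For a normal mixture,

$$M(t)=\sum_jc_je^{q_j(t)},\qquad q_j(t)=m_j\cdot t+t'B_jt/2. \tag{18}$$

Here $B_j=(I+\Sigma_j^{-1})^{-1}$ and $m_j=B_j\Sigma_j^{-1}\mu_j$, while $c_j/\pi_j$ is a smooth positive function of $(\mu_j,\Sigma_j)$. The map from $(\pi,\mu,\Sigma)$ to $\zeta=(c,m,B)$ is a diffeomorphism onto an open set, and it preserves equality of the matrices.

Let $\mathcal E$ be the vector space of all complex $\zeta$ with $p$ terms, with equal $B_j$ in the equal covariance model. Let $J_N$ be the polynomial map taking $\zeta$ to the derivatives of (18) at zero of order at most $N$. We use the classical fact that the functions $e^q$, for distinct polynomials $q$ vanishing at zero, are linearly independent over the polynomials.

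LEMMA 5.1. *Let $M^0=\sum_{j\le r}c_j^0e^{q_j^0}$ have the form (18), with $r\ge p$, nonzero $c_j^0$ and distinct $q_j^0$. The following holds for all large $N$. If $\zeta_n\in\mathcal E$ and $J_N(\zeta_n)$ converges to the corresponding derivatives of $M^0$, then $r=p$, the sequence $\zeta_n$ is bounded, and each of its limit points represents $M^0$.*

PROOF. We first show that $r=p$ and that $\zeta_n$ is bounded when $d=1$. After a negligible perturbation, the exponents $q_{nj}$ of $\zeta_n$ are distinct. In terms of the Wronskian, define

$$\mathcal L_ny=e^{-\sum_jq_{nj}}\operatorname{Wr}(e^{q_{n1}},\ldots,e^{q_{np}},y).$$

This is a nonzero differential operator of order $p$ that annihilates each $e^{q_{nj}}$. Its coefficients are polynomials of degree at most $p(p+1)/2$.

Operators with these bounds on order and degree form a finite-dimensional space. Normalize $\mathcal L_n$ and pass to a subsequence with limit $\mathcal L\ne0$. Then $\mathcal LM^0$ vanishes at zero through order $N-p$. By finite dimensionality, for large $N$ this forces $\mathcal LM^0\equiv0$.

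Linear independence gives $\mathcal Le^{q_j^0}=0$ for each $j$. Hence $r=p$, the order of $\mathcal L$ is exactly $p$, and the $e^{q_j^0}$ span its solutions.

Choose a closed disc on which the leading coefficient of $\mathcal L$ has no zero. Scale $e^{q_{nj}}$ to have initial data of norm 1 at the center. Along a subsequence it converges on the disc to a nonzero solution of $\mathcal L$, which has no zeros by Hurwitz's theorem. The logarithmic derivatives therefore converge, and so does $q_{nj}$. Its limit must be one of the $q_i^0$.

Suppose $q_{ni}$ and $q_{nj}$, with $i\ne j$, had the same limit $q$. A subsequence of

$$(e^{q_{ni}}-e^{q_{nj}})/\|q_{ni}-q_{nj}\|$$

would converge to a solution $Re^q$, with $R$ a nonzero polynomial vanishing at zero. No such solution exists, so the limits are distinct. For large $N$, the vectors of derivatives of the $e^{q_j^0}$ are linearly independent, and so the coefficients $c_{nj}$ converge too. The argument applies to every subsequence, which proves boundedness.

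For general $d$, choose finitely many lines through zero. Take them so that the $q_j^0$ remain distinct on each line and a quadratic is determined by its restrictions to them. The case $d=1$ then gives $r=p$ and boundedness.

Finally, the algebraic sets on which $J_N$ matches $M^0$ decrease with $N$. By Hilbert's basis theorem they are eventually constant. For large $N$, every point of such a set therefore represents $M^0$. $\square$

Let $\mathcal V_N$ be the Zariski closure of $J_N(\mathcal E)$. Its ideal has finitely many real generators, because $J_N$ has real coefficients. A polynomial in the $y_k(F)$ is the mean of a bounded kernel. Let $\mathcal K$ consist of the kernels for all rational linear combinations of these generators, over all $N$. Their means vanish on $\mathcal N$.

We use two facts from algebraic geometry.

- The image of a complex polynomial map has the same Zariski and Euclidean closures [Mumford (1976), Chapter 2].
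- If an irreducible complex variety is a complex submanifold near a point, then that point is nonsingular [Milnor (1968), Section 2]. The gradients of its ideal there span the annihilator of the tangent space.

LEMMA 5.2. *If $F\in\mathcal N$ has exactly $p$ distinct components, then $\{\dot\kappa_F:\kappa\in\mathcal K\}$ is dense in $\mathcal T^\perp$. If $F$ is a finite normal mixture with more than $p$ distinct components, then $\kappa(F)>0$ for some $\kappa\in\mathcal K$.*

PROOF. In the second case, Lemma 5.1 and the first fact put the damped moments of $F$ outside $\mathcal V_N$ for large $N$. Some generator, or its negative, is then positive.

In the first case, let $\zeta$ be the parameter of $F$. The derivative of (18) in a direction $\dot\zeta$ is $\sum(\dot c_j+c_j\dot q_j)e^{q_j}$, which vanishes only if $\dot\zeta=0$. So for large $N$ the map $J_N$ embeds a small closed ball about $\zeta$.

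By Lemma 5.1, every point of $J_N(\mathcal E)$ close enough to $J_N(\zeta)$ is the image of a point of this ball, after relabeling the components. Taking closures shows that $\mathcal V_N$ coincides with the embedded ball near $J_N(\zeta)$.

By the second fact, the gradients of the real generators span all real vectors $(R_k)$ that annihilate the range of $dJ_N$. That range contains $(y_k(F))$ itself. Thus the span of the influence functions contains every function

$$R(x)e^{-|x|^2/2},\qquad R(x)=\sum R_kx^k,$$

that is orthogonal to $\mathcal T$. Conversely, each influence function is orthogonal to $\mathcal T$, as one sees by differentiating its identity.

Without the orthogonality constraint, these functions are dense in $L^2(F)$. Indeed, if $s$ is orthogonal to all of them, the entire Laplace transform of $s\,e^{-|x|^2/2}g$ vanishes. A dense subspace meets a closed subspace of finite codimension in a dense subset of the latter. $\square$

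THEOREM 5.3. *In either normal model, let $\chi_n$ be any tests. There are tests $\varphi_n$ with the following properties.*

(a) *$E_F\varphi_n=\alpha$ for every $n$ and every $F\in\mathcal N$.*

(b) *$E_F\varphi_n\to1$ for every finite normal mixture $F$ with more than $p$ distinct components.*

(c) *$E_F|\varphi_n-\chi_n|\to0$ at every $F\in\mathcal N$ with exactly $p$ distinct components at which $\chi_n$ is of score type.*

PROOF. In the definition of score type, tightness allows us to take $\eta$ Lipschitz, say with constant $K$. By Lemma 5.2 we may then take $s=\dot\kappa_F$.

Truncate $\eta(z)+K\sum_i(z_i+z_i')$ to $[0,1]$. The result is nondecreasing in $(z,z')$ and equals $\eta(z)$ when $z'=-z$. Since $\mathcal K=-\mathcal K$, the tests $\chi_n$ are regular along the constant sequence $F$. Theorem 3.2 gives tests satisfying (a) and (c).

To obtain (b), enumerate $\mathcal K$ and rescale its members so that $|\kappa_i|\le1$. Set aside $m=\lfloor n^{1/3}\rfloor$ groups of $m$ observations. In group $i$, evaluate $\kappa_i$ on as many disjoint tuples as possible. For each value, toss a coin with probability $(1+\kappa_i)/2$ of heads.

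Under $\mathcal N$ these coins are independent and fair. Apply the one-sided randomized binomial test of size $m^{-2}$ in each group, and reject if any group rejects. This test is similar, and its size tends to zero. It is consistent against the alternatives in (b), by Lemma 5.2 and Hoeffding's inequality. For large $n$, combine the two tests by (12). $\square$

Unlike Theorem 4.5, this result does not assert unbiasedness. That property cannot in general be added.

THEOREM 5.4. *In either normal model, let $\varphi_n$ be unbiased against all finite mixtures of the model. Then $E_F[\varphi_n\mathbb G_ns]=0$ for every $F\in\mathcal N$ and every $s\in L^2(F)$ with mean zero. In particular, $\varphi_n$ is not asymptotically equivalent at $F$ to any nondegenerate one-sided score test.*

PROOF. Finite normal mixtures with a common covariance are dense in $L^1$ among all densities. So the power of $\varphi_n$ is at least $\alpha$ at every density, and $F$ minimizes it.

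Differentiating the power along $(1+ts)g$ at $t=0$ proves the identity for bounded $s$. The general case follows by $L^2$ approximation. For a one-sided test based on $s\ne0$, the same expectation has a positive limit. $\square$

**6. Applications.** For Poisson mixtures, take $b$ to be the indicator of zero. If $g_k=\Pr(X=k)$, then $H_b=((i+j)!\,g_{i+j})$. The two-component hypothesis, which Lindsay and Roeder (1997) examined graphically for accident counts, is equivalent among Poisson mixtures to

$$\det\begin{pmatrix}g_0&g_1&2g_2\\ g_1&2g_2&6g_3\\ 2g_2&6g_3&24g_4\end{pmatrix}=0.$$

Formula (10) and Lemma 4.4 give explicit unbiased tests based on this identity, and neither requires fitting a mixture. Lemmas 4.1–4.3 show that varying $b$ recovers all the information used asymptotically by the likelihood ratio.

When $I$ is infinite, the tests of Theorem 4.5 can be applied for $p=1,2,\ldots$ in turn. Let $\hat\nu$ be the first value not rejected. By part (a), $\hat\nu$ is a lower confidence bound for $\nu(P)$, with coverage at least $1-\alpha$ at every sample size. By parts (a) and (b), $\Pr\{\hat\nu=\nu(P)\}\to1-\alpha$ for every finite mixture.

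The selection rule in Theorem 3.2 and the sequence $k_n$ in Theorem 4.5 were chosen to prove existence. We have not studied how to tune them for moderate samples.
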